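# Chi-Squared Inference with Any Number of Weak Instruments and Unrestricted Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife K-statistic of Navjeevan (2023) has a chi-squared limit whatever the number and strength of the instruments, provided that the conditional slope of the endogenous variables on the structural error is consistently estimated. I remove this proviso. A corrected statistic has a chi-squared limit even when the slope is arbitrary and cannot be estimated. The instruments may be few, many, or more numerous than the observations, and the errors need only slightly more than two moments, for any fixed number of endogenous variables. The correction uses neither sample splitting nor simulation. When the slope is correctly specified, it is asymptotically negligible under the null and under local alternatives. I also prove the Gaussian approximation for the original statistic under the same light moment condition.

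**Keywords:** Instrumental Variables, Weak Identification, Heteroskedasticity, Jackknife

**JEL Codes:** C12, C36, C55

## 1. Introduction

Score tests that are robust to weak identification come in two families. The K-tests of Kleibergen (2002, 2005) are designed for few instruments. The jackknife Lagrange multiplier (JLM) test of Matsushita and Otsu (2024), like the related tests of Mikusheva and Sun (2022) and Crudu, Mellace and Sándor (2026), handles weak identification through a central limit theorem that needs many instruments. A data set need not belong to either regime. With ridge regularization, for example, a few directions may dominate the first stage while a long tail of small ones still matters.

Navjeevan (2023) bridges the two families. His jackknife K-statistic removes the structural error from each endogenous observation and then forms a leave-one-out first stage. His main theorems give a chi-squared limit with no condition on the number of instruments. They assume six moments with one endogenous variable and exponential-type tails with several. They also assume consistent estimation of the slope $\rho(z_i)$ of the endogenous variables on the structural error, which he obtains from approximate sparsity. This restricts the heteroskedasticity. In a group design each group may have its own slope, and I show that the assumption can then fail for every estimator.

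Other dimension-robust procedures leave this gap open. The sup-score test of Belloni et al. (2012) and the bootstrap test of Lim, Wang and Zhang (2026) allow general heteroskedasticity, but they are of Anderson–Rubin type and do not use the first stage. Lim, Wang and Zhang single out sparsity as the limitation of the jackknife K-test. In their Remark 2.4 they conjecture that their bootstrap extends to score statistics when first-stage residuals can be consistently estimated. Boot and Ligtenberg (2023) rely on symmetry of the errors, and the pivotal test of Antoine and Lavergne (2026) uses a consistent estimate of the conditional variance. Sample splitting avoids these restrictions by testing on only part of the data.

I construct a full-sample score statistic with a chi-squared limit that needs none of these conditions. To my knowledge it is the first to cover both fixed and diverging numbers of arbitrarily weak instruments in this generality.

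The construction splits the first-stage hat matrix into leading singular directions and a remainder. Each leading direction supplies one moment condition, and the remainder supplies one jackknife moment per endogenous variable. I then orthogonalize the leading first-stage coefficients against all of these moments at once. Only aggregated covariances have to be estimated.

Several ingredients are borrowed. The orthogonalization is Kleibergen's, in the reweighting form associated with Donald and Newey (2000). The jackknife variance term comes from Chao et al. (2012) and Matsushita and Otsu (2024). The closest precedent for the split is Kline, Saggio and Sølvsten (2020). They separate a fixed number of dominant eigenvectors from a leave-out quadratic form, assume that the other eigenvalues are individually negligible, and obtain possibly conservative intervals. Here no spectral gap is assumed. A suitable cut is found by a pigeonhole argument of the kind used in spectral regularity lemmas (Szegedy, 2011). The Gaussian approximation follows Rotar' (1979), Mossel, O'Donnell and Oleszkiewicz (2010) and Navjeevan (2023) in replacing observations one at a time.

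Section 2 sets up the model and the statistic. Section 3 states the main theorem and a strengthened theorem for the original statistic. Section 4 treats local power. Proofs are in the Appendix.

**Notation.** I write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|X\|_q=(E|X|^q)^{1/q}$. Row $i$ of a matrix $M$, as a column vector, is $M_i$, and column $l$ is $M^l$. Sample averages are $E_n[\cdot]$ and their expectations are $\bar E[\cdot]$. The symbol $\lesssim$ hides constants that do not depend on $n$, and refers to the semidefinite order for symmetric matrices. The distribution of the data may change with $n$.

## 2. Model and Setup

The model is
$$y_i=x_i'\beta+\varepsilon_i,\qquad x_i=\Pi_i+v_i,\qquad i=1,\dots,n,$$
where $x_i\in\mathbb R^d$ and $d$ is fixed. The instruments $z_i$, of any dimension, are treated as nonrandom, and $\Pi_i=E[x_i]$. The errors $(\varepsilon_i,v_i)$ have mean zero and are independent across $i$. The hypothesis is $H_0:\beta=\beta_0$.

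Let $e_i=y_i-x_i'\beta_0$ and $\hat\Sigma=\operatorname{diag}(e_i^2)$. The true slope is $\rho_i=\operatorname{Cov}(x_i,e_i)/\operatorname{Var}(e_i)$. The researcher picks a *working slope* $\hat\rho_i$, possibly zero, and forms the $n\times d$ matrix $\hat r$ with rows $\hat r_i=x_i-\hat\rho_ie_i$.

The hat matrix $H$ is any nonrandom, nonzero $n\times n$ matrix with zero diagonal, such as that of a leave-one-out ridge regression. I scale it so that $|H|=1$. The statistic of Navjeevan (2023) is
$$\mathrm{JK}(\beta_0)=e'H\hat r\,(\hat r'H'\hat\Sigma H\hat r)^{-1}\hat r'H'e.$$
Throughout, a statistic is set to zero if an inverse in its definition does not exist.

### 2.1 Test Statistic

**The split.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $H$, with $\lambda_j=0$ for $j>n$. Given a tuning sequence $\kappa=\kappa_n>0$, let $k$ be the smallest integer attaining
$$\omega=\min_{j\ge0}\big\{(j+1)\lambda_{j+1}^2+(j+1)^2\kappa\big\},\qquad\text{and put }\tau=\sqrt\omega. \tag{1}$$
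Let $L=U\Lambda V'$ consist of the first $k$ terms of a singular value decomposition of $H$, so that $U$ and $V$ are $n\times k$. Let $R$ be $H-L$ with its diagonal set to zero.

**The moments.** Put $\hat B=[U,\ R\hat r]$. The $k+d$ moments are $\hat g=\hat B'e$, and their regularized variance estimate is
$$\hat\Omega=\hat B'\hat\Sigma\hat B+\operatorname{diag}(0_{k\times k},\ \hat J+\hat\Xi),$$
where
$$\hat J=\sum_{i,j}R_{ij}R_{ji}\,e_ie_j\,\hat r_j\hat r_i',\qquad \hat\Xi=\tau E_n[e_i^2]\big(E_n[\hat r_i\hat r_i']+\tau\,\hat r'H'H\hat r\big).$$

**The first stage.** Let $\hat\Psi=U(U'\hat\Sigma U)^{-1}U'\hat\Sigma R$ and $\hat\psi=\sum_i\hat\Psi_{ii}e_i\hat r_i$. Define
$$w_i=1-e_i\hat B_i'\hat\Omega^{-1}\Big(\hat g+\binom{0}{\hat\psi}\Big),\qquad \hat\Pi=L\operatorname{diag}(w)\hat r+R\hat r.$$
The *corrected jackknife K-statistic* is
$$\mathrm{CJK}(\beta_0)=e'\hat\Pi\,(\hat\Pi'\hat\Sigma\hat\Pi+\hat J)^{-1}\hat\Pi'e. \tag{2}$$

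**Remark 1.** The weights subtract from the leading coefficients $V'\hat r$ their estimated regression on the moments. The jackknife moments are included in this regression because they are correlated with $V'\hat r$ when the remainder carries signal. The ridge $\hat\Xi$ covers the case of a negligible remainder. The term $\hat\psi$ removes a bias caused by the appearance of $\hat r$ in the off-diagonal block of $\hat\Omega$.

**Remark 2.** If $\lambda_1^2\le3\kappa$, then $k=0$ and $\hat\Pi=H\hat r$. With $\hat\rho_i=0$ and the deleted-diagonal projection matrix, (2) is then exactly the JLM statistic.

## 3. Limiting Behavior of the Test Statistic

### 3.1 Assumptions

Let $\rho_i^\circ\in\mathbb R^d$ be nonrandom. It plays the role of the limit of the working slope and need not be related to $\rho_i$. Define
$$r_i=x_i-\rho_i^\circ e_i,\quad m_i=E[e_i],\quad \mu_i=E[r_i],\quad \eta_i=e_i-m_i,\quad \zeta_i=r_i-\mu_i,$$
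and $W_i=(\eta_i,\zeta_i')'$. Under $H_0$, $m=0$. Below, $c$ is a fixed constant.

**Assumption 1 (Moments).** For a fixed $p\in(2,4]$ and all $i$, $\ |m_i|+|\mu_i|+|\rho_i^\circ|\le c$, $\ E|W_i|^p\le c$, and $\lambda_{\min}(\operatorname{Var}W_i)\ge c^{-1}$.

Within these bounds the error distribution may vary arbitrarily with $i$. Next define a scaling matrix and a measure of leverage:
$$S=(I_d+\mu'H'H\mu)^{-1/2},\qquad \ell_n=\max_i\big\{|H_i|^2+|H^i|^2+|S(H\mu)_i|^2\big\}.$$
Irrelevant instruments give $S=I_d$, and strong identification gives $S\to0$. Mixed strengths are allowed.

**Assumption 2 (Design).** (i) $\kappa\to0$ and $\ell_n^{1-2/p}/\kappa\to0$. (ii) $\sum_{j\ge d}\lambda_j^2\ge c^{-1}$.

Some $\kappa$ satisfies (i) whenever $\ell_n\to0$. If the balanced-design assumption of Navjeevan (2023) holds at the actual $\mu$ and at $\mu=0$, then $\ell_n=O(1/n)$; see Appendix B. In that case $\kappa=n^{-1/3}$ works for $p>3$, and $\kappa=1/\log n$ works for every $p>2$. Part (ii) asks for at least $d$ effective instruments and is automatic when $d=1$.

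**Assumption 3 (Working Slope).** $\hat\rho_i-\rho_i^\circ=\hat t'b(z_i)$, where $b(z_i)$ has fixed dimension, $|b(z_i)|\le c$, and $|\hat t|=O_p(\kappa)$.

This restricts only the researcher's choice, and $\hat\rho_i=\rho_i^\circ=0$ satisfies it. So does least squares of $x_i$ on $e_ib(z_i)$, however badly specified, when $\lambda_{\min}(E_n[bb'])$ is bounded away from zero. Indeed, Lemma D.1 puts the coefficients within $O_p(n^{-(1-2/p)})$ of their pseudo-true values, and $\ell_n\ge1/n$.

### 3.2 Main Results

**Theorem 1 (Arbitrary Slope).** *Suppose that Assumptions 1–3 hold. Then, under $H_0$,*
$$\sup_{t\in\mathbb R}\big|\Pr(\mathrm{CJK}(\beta_0)\le t)-\Pr(\chi^2_d\le t)\big|\to0.$$

The theorem holds along arbitrary sequences of designs and distributions. With $\hat\rho_i=0$, for instance, the rejection probability therefore converges to the nominal level uniformly over all models with the same $c$, $p$ and bound on $\ell_n$.

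The theory for JK instead takes $\rho^\circ=\rho$ and requires
$$|e'H(\hat r-r)S|+|\operatorname{diag}(e)H(\hat r-r)S|\to_p0. \tag{3}$$
The next example shows that no choice of estimator secures (3) over the models covered by Theorem 1.

**Proposition 1.** *Let the instruments be indicators for $n/2$ pairs, with $H_{ij}=n^{-1/2}$ for partners and zero otherwise. Let $H_0$ hold with $d=1$ and $x_i=\rho_i\varepsilon_i+u_i$. Here all $\varepsilon_i,u_i$ are independent standard normal, and $\rho_i\in\{-1,1\}$ is constant within pairs.*

1. *For every estimator of $\rho$, there is a sequence of sign patterns along which (3) fails.*
2. *With $\hat\rho_i=0$ and $\kappa=n^{-1/3}$, for all sign patterns, $\mathrm{JK}(\beta_0)\rightsquigarrow\frac32\chi_1^2$ while $\mathrm{CJK}(\beta_0)\rightsquigarrow\chi^2_1$.*

When (3) does hold, the other conditions on the original statistic can be relaxed. Let $(\tilde e_i,\tilde r_i)$ be independent Gaussian vectors with the means and covariances of $(e_i,r_i)$, and put
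$$\mathrm{JK}_G(\beta_0)=\tilde e'H\tilde r\,\big(\tilde r'H'\operatorname{diag}(Ee_i^2)H\tilde r\big)^{-1}\tilde r'H'\tilde e.$$

**Theorem 2 (Original Statistic).** *Suppose that Assumption 1 holds with $\rho^\circ=\rho$, and that Assumption 2(ii) and (3) hold. Suppose also that $|S\mu'H'm|+\|S\|\,|H'm|\le c$ and*
$$\ell_n^*=\max_i\Big\{|S(H\mu)_i|^2+\|S\|^2\big(|H_i|^2+|H^i|^2+(H'm)_i^2\big)\Big\}\to0.$$
*Then $\sup_t|\Pr(\mathrm{JK}(\beta_0)\le t)-\Pr(\mathrm{JK}_G(\beta_0)\le t)|\to0$. Under $H_0$, $\mathrm{JK}(\beta_0)\rightsquigarrow\chi_d^2$.*

**Remark 3.** This is the conclusion of the two approximation theorems in Section 5 of Navjeevan (2023). Any $p>2$ replaces six moments when $d=1$ and exponential-type tails when $d>1$. His balanced-design and local identification assumptions imply $\ell_n^*=O(1/n)$ and the bound involving $H'm$. His condition on the eigenvalues of $HH'$ is not needed when $d=1$, and it implies Assumption 2(ii) when $d=2$. Appendix B verifies these implications.

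**Remark 4.** For $d\ge3$, a rank condition such as Assumption 2(ii) has to be added to his hypotheses. Split the sample into halves, and let $H_{ij}$ be constant across halves and zero within them. With $\mu=0$, known $\rho$ and standard normal errors, his assumptions hold. But $H$ has rank two, so JK is identically zero.

## 4. Local Power

I consider alternatives with $|m|^2=\sum_i\{\Pi_i'(\beta-\beta_0)\}^2$ bounded. These include root-$n$ alternatives under strong identification and fixed alternatives when $\Pi_i=O(n^{-1/2})$.

Let $\Sigma=\operatorname{diag}(\sigma_i^2)$ with $\sigma_i^2=\operatorname{Var}(e_i)$. The population counterparts of the objects in Section 2.1 are
$$B=[U,Rr],\qquad \bar B=E[B],\qquad \bar g=\bar B'm,\qquad g=\bar g+B'\eta,$$
$$\Xi=\tau\bar E[e_i^2]\big(\bar E[r_ir_i']+\tau\mu'H'H\mu\big),\qquad \Omega=\operatorname{Var}(g)+\operatorname{diag}(0,\Xi).$$
The orthogonalized leading coefficients form the $k\times d$ matrix $a$ with columns
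$$a^l=V'r^l-C_l\Omega^{-1}g,\qquad C_l=\operatorname{Cov}(V'r^l,g).$$
Let $\tilde a$ be Gaussian with the mean and covariance of $a$, and set
$$\tilde A=\binom{\Lambda\tilde a}{I_d},\qquad \tilde P=\bar g'\tilde A(\tilde A'\Omega\tilde A)^{-1}\tilde A'\bar g.$$
Write $F_d(\cdot\,;P)$ for the distribution function of a $\chi^2_d$ variable with noncentrality $P$.

**Theorem 3 (Local Alternatives).** *Suppose that Assumptions 1–3 hold and $|m|\le c$.*

1. $\sup_t|\Pr(\mathrm{CJK}(\beta_0)\le t)-E[F_d(t;\tilde P)]|\to0$.
2. *If $\rho^\circ=\rho$, then $\mathrm{CJK}(\beta_0)-\mathrm{JK}(\beta_0)\to_p0$.*
3. *If $S\to0$, then $\tilde P=m'H\Pi(\Pi'H'\Sigma H\Pi)^{-1}\Pi'H'm+o_p(1)$, whatever the working slope.*

By part 2, the correction costs no local power when the working slope is right. By part 3, under strong identification the test has the local power of the infeasible full-sample test with instrument $H\Pi$, even when the working slope is wrong.

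## 5. Conclusion

A dimension-robust K-test does not need a consistent estimate of the error covariance function. It suffices to orthogonalize the leading directions of the first stage and to apply a jackknife variance correction to the rest.

The results are limit theorems. I give no rate of convergence and no finite-sample evidence on the choice of $\kappa$, and I do not treat exogenous controls. The loss of power of K-type tests against some distant alternatives is also not addressed.

## Appendix A. Proofs of Theorems 1 and 3

Theorem 1 is the case $m=0$ of the first part of Theorem 3, whose hypotheses are maintained throughout this appendix. The technical Lemmas D.1–D.3 are proved in Appendix D.

### A.1 Notation and Properties of the Split

Put $q=p/2$, $\delta=1-2/p\in(0,1/2]$, $K=k+1$ and $R_0=H-L$. Let $\gamma_i=E[\eta_i\zeta_i]$, $\Gamma_l=\operatorname{diag}(\gamma_{1l},\dots,\gamma_{nl})$ and $J=\sum_{i,j}R_{ij}R_{ji}\gamma_j\gamma_i'$. Define
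$$\Theta=\mu'R_0'R_0\mu+|R_0|^2I_d+\Xi,\qquad \varrho=\|\Theta^{-1/2}\|,\qquad T=\operatorname{diag}(I_k,\Theta^{-1/2}).$$

*I rescale the moments by $T$ and keep the same symbols.* Thus $B,g,\Omega,C_l$ now stand for $BT,\ Tg,\ T\Omega T,\ C_lT$, and likewise for their barred and hatted versions. The objects $J,\Xi,\hat J,\hat\Xi,\hat\psi$ are not rescaled. Neither $w$ nor $a$ changes, provided $\hat\psi$ is replaced by $\Theta^{-1/2}\hat\psi$ in the formula for $w$.

With $G=R\zeta\Theta^{-1/2}$ we have $B=\bar B+[0,G]$. Since $R$ has zero diagonal,
$$\Omega=E[B'\Sigma B]+\operatorname{diag}\big(0,\Theta^{-1/2}(J+\Xi)\Theta^{-1/2}\big),\qquad C_l=V'\Gamma_l\bar B. \tag{4}$$
The influence of observation $i$ is measured by
$$\nu_i=|U_i|^2+|V_i|^2+|\Theta^{-1/2}(R\mu)_i|^2+K\varrho^2(|R_i|^2+|R^i|^2).$$

**Lemma A.1.** *We have $\omega\to0$, and:*

*(a) $|R-R_0|^2=o(\kappa)$ and $|L_{ii}|\le\nu_i$.*

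*(b) The quantities $\tau\varrho^2$, $\varrho|R|$, $\|S\Theta S\|$ and $\tau\|H\mu\Theta^{-1/2}\|$ are bounded, and $K\varrho^2\|R\|^2+\|S\Xi S\|\lesssim\tau$.*

*(c) $\sum_i\nu_i\lesssim K$ and $\sqrt K(\sum_i\nu_i^q)^{1/q}\to0$.*

*(d) $\|\bar B\|+\|C_l\|\lesssim1$. The eigenvalues of $\Omega$ and of $\operatorname{Var}(\operatorname{vec}a)$ are bounded above and away from zero.*

*Proof.* Since $\sum_j\lambda_j^2=1$, for every integer $M\ge2$,
$$\min_{1\le j\le M}j\lambda_j^2\le\Big(\sum_{j\le M}1/j\Big)^{-1}\le1/\log M.$$
So $\omega\le1/\log M+M^2\kappa$, and $M=\lceil\kappa^{-1/4}\rceil$ gives $\omega\to0$. I take $n$ large enough that $K^2\kappa\le\omega\le1$.

If $k\ge1$, comparing $j=k-1$ with $j=k$ in (1) gives $k\lambda_k^2+k^2\kappa\ge(k+1)^2\kappa$. Hence $\lambda_k^2\ge\kappa$. Because $\Lambda U_i=V'H_i$ and $\Lambda V_i=U'H^i$,
$$|U_i|^2+|V_i|^2\le\ell_n/\kappa. \tag{5}$$

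(a) We have $R-R_0=\operatorname{diag}(L_{ii})$ with $L_{ii}=U_i'\Lambda V_i$, so $|L_{ii}|\le\nu_i$. By (5), $\sum_iL_{ii}^2\le(\ell_n/\kappa)\sum_i|\Lambda U_i|^2\le\ell_n/\kappa$. This is $o(\kappa)$ because $\ell_n^{1/2}\le\ell_n^\delta=o(\kappa)$.

(b) The matrix $\Xi$ is comparable to $\tau I+\tau^2\mu'H'H\mu$. Therefore
$$\tau^2S^{-2}\lesssim\Xi\lesssim\tau S^{-2},\qquad (|R_0|^2+\tau)I\lesssim\Theta\lesssim S^{-2}.$$
Also $|R|\le|R_0|$ and $K\|R\|^2\le2K\lambda_{k+1}^2+o(K\kappa)\lesssim\tau^2$. These inequalities give (b).

(c) By (a) and the definition of $\Theta$, $|R\mu\Theta^{-1/2}|\lesssim1$. With (b) this gives $\sum_i\nu_i\lesssim K$.

To bound the maximum, write $R\mu=(I-UU')H\mu+\operatorname{diag}(L_{ii})\mu$. Since $\|H\mu S\|\le1$, (5) gives $|S(R\mu)_i|^2\lesssim\ell_n/\kappa$, and so $|\Theta^{-1/2}(R\mu)_i|^2\lesssim\ell_n/(\kappa\tau^2)$. Next, $R_0=H(I-VV')=(I-UU')H$, so $|R_i|\le|H_i|$ and $|R^i|\le|H^i|$. Finally $K\varrho^2\lesssim K/\tau\le\kappa^{-1/2}$. Thus
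$$\max_i\nu_i\lesssim\frac{\ell_n}{\kappa\omega}\le\frac{\ell_n}{\kappa^2K^2}.$$
Using $1/q=1-\delta$ and $K\le\kappa^{-1/2}$,
$$\sqrt K\Big(\sum_i\nu_i^q\Big)^{1/q}\lesssim K^{3/2-3\delta}\ell_n^\delta\kappa^{-2\delta}\le\ell_n^\delta\kappa^{-3/4-\delta/2}\le\ell_n^\delta/\kappa\to0.$$

(d) The upper bounds follow from (4), (b) and $|R\mu\Theta^{-1/2}|\lesssim1$. For the lower bounds, put $\zeta_i^\perp=\zeta_i-\gamma_i\eta_i/\sigma_i^2$. It is uncorrelated with $\eta_i$, and $\operatorname{Var}(\zeta_i^\perp)\gtrsim I$.

Fix $\alpha\in\mathbb R^k$ and $b\in\mathbb R^d$. The products $\eta_i\,b'\zeta_j^\perp$, $i\ne j$, are orthogonal to each other, to all $\eta_i\eta_j$ with $i\neq j$, and to functions of one observation. Hence
$$\operatorname{Var}(\alpha'U'\eta+b'r'R'\eta)\gtrsim|U\alpha+R\mu b|^2+|R|^2|b|^2.$$
By (a) and $U'R_0=0$, the right side is at least
$$\tfrac12\big(|\alpha|^2+|R_0\mu b|^2+|R_0|^2|b|^2\big)-o(\kappa)|b|^2.$$
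Adding $b'\Xi b\gtrsim\tau|b|^2$ absorbs the last term. After rescaling, this gives $\Omega\gtrsim I$.

Lastly, $V'\zeta^\perp$ is uncorrelated with $a-V'\zeta^\perp$, so $\operatorname{Var}(\operatorname{vec}a)\gtrsim I$. ∎

I will use the following consequence repeatedly. Let $Y_i$ be a function of $W_i$ with $\|Y_i\|_q\lesssim1$ and $|EY_i|\lesssim|m_i|$. Let $Z_i$ be as in Lemma D.1, with $\|Z_i\|_q\lesssim\nu_i$. Then
$$\Big|\sum_iY_iZ_i\Big|=o_p(K^{-1/2}). \tag{6}$$
Indeed, Lemma D.1 and (c) handle $\sum_i(Y_i-EY_i)Z_i$. The rest has expected norm $\lesssim|m|(\sum_i\nu_i^2)^{1/2}\lesssim(\sum_i\nu_i^q)^{1/q}$. In particular, (6) applies to $Y_i=e_i^2-\sigma_i^2$ and to $Y_i=e_ir_{il}-\gamma_{il}$.

### A.2 Estimation Error

Put $\hat a=V'\operatorname{diag}(w)\hat r$.

**Lemma A.2.** *$|\hat a-a|$, $|\hat g-g|$ and $\|\hat\Omega-\Omega\|$ are $o_p(1)$. So are $S(\hat J-J)S$ and $S\hat\Xi S$.*

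*Proof.* Let $\hat\Gamma_l=\operatorname{diag}(e_i\hat r_{il})$ and $\hat C_l=V'\hat\Gamma_l\hat B$. Steps 1 and 2 take $\hat r=r$, and Step 3 removes this restriction.

*Step 1: covariance estimates.* The row $B_i$ is affine in $(W_j)_{j\ne i}$, and $\|B_i\|_p^2\lesssim\nu_i$ by the Marcinkiewicz–Zygmund inequality. By (6),
$$B'\hat\Sigma B=B'\Sigma B+o_p(K^{-1/2}),\qquad \hat C_l=V'\Gamma_lB+o_p(K^{-1/2}).$$

For any nonrandom $M$, $E|M'G|^2\lesssim\varrho^2\|R\|^2|M|^2\lesssim\tau|M|^2/K$. Thus $\bar B'\Sigma G$ and $V'\Gamma_lG$ are $o_p(1)$.

Next consider $G'\Sigma G-E[G'\Sigma G]$. The terms involving two different observations have variance $\lesssim\varrho^4|R'\Sigma R|^2\lesssim\tau$. Those involving only observation $j$ have coefficients $\lesssim\varrho^2|R^j|^2\le\nu_j$, so (6) applies. Hence this matrix is $o_p(1)$.

With $X_i=e_ir_i$,
$$\hat J-J=\sum_{i,j}R_{ij}R_{ji}\big\{X_j(X_i-\gamma_i)'+(X_j-\gamma_j)\gamma_i'\big\}.$$
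Since $\varrho^2\sum_j|R_{ij}R_{ji}|\le\nu_i$, (6) gives $\varrho^2|\hat J-J|=o_p(1)$.

The two sample averages in $\hat\Xi$ obey the law of large numbers. Moreover, $\tau Hr\Theta^{-1/2}$ differs from the bounded matrix $\tau H\mu\Theta^{-1/2}$ by $O_p(\tau\varrho)=o_p(1)$. Hence $\Theta^{-1/2}(\hat\Xi-\Xi)\Theta^{-1/2}=o_p(1)$.

Put $\Delta=U'\Sigma G$, so that $|\Delta|=o_p(1)$. In blocks of sizes $k$ and $d$, we have shown
$$\hat\Omega-\Omega=\begin{pmatrix}0&\Delta\\ \Delta'&o_p(1)\end{pmatrix}+o_p(K^{-1/2}),\qquad \hat C_l-C_l=\big(0,\ o_p(1)\big)+o_p(K^{-1/2}). \tag{7}$$
Also $|\hat g-g|=|G'm|=o_p(1)$.

*Step 2: the bias term.* I claim that
$$\Delta'(U'\Sigma U)^{-1}U'\eta=\Theta^{-1/2}\hat\psi+o_p(1). \tag{8}$$
Let $\Psi=U(U'\Sigma U)^{-1}U'\Sigma R$ and $\psi=\sum_j\Psi_{jj}\gamma_j$. The left side of (8) is $\Theta^{-1/2}\sum_{i,j}\Psi_{ij}\eta_i\zeta_j$. Its off-diagonal part has variance $\lesssim\varrho^2|\Psi|^2\lesssim K\varrho^2\|R\|^2\to0$. Since $\varrho|\Psi_{jj}|\lesssim\varrho|U_j||R^j|\le\nu_j$, its diagonal part is $\Theta^{-1/2}\psi+o_p(1)$ by (6).

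It remains to show that $\varrho|\hat\psi-\psi|=o_p(1)$. The $l$th coordinate of $\hat\psi$ is $\operatorname{tr}\{(U'\hat\Sigma U)^{-1}U'\hat\Sigma R\hat\Gamma_lU\}$, and that of $\psi$ is the same expression without hats. Now
$$U'(\hat\Sigma R\hat\Gamma_l-\Sigma R\Gamma_l)U=\sum_i(e_i^2-\sigma_i^2)\,U_i\sum_jR_{ij}e_jr_{jl}U_j'+\sum_j(e_jr_{jl}-\gamma_{jl})\,U'\Sigma R^jU_j'.$$
After multiplication by $\varrho$, the coefficients in the first sum have $L^q$ norm $\lesssim\varrho|U_i||R_i|\sqrt k\le\nu_i$. Those in the second have norm $\lesssim\varrho|R^j||U_j|\le\nu_j$. By (6), $\varrho$ times the display is $o_p(K^{-1/2})$. Since $|(U'\hat\Sigma U)^{-1}|=O_p(\sqrt K)$, its contribution to the trace is $o_p(1)$.

The other contribution is at most
$$|(U'\hat\Sigma U)^{-1}-(U'\Sigma U)^{-1}|\cdot\varrho|U'\Sigma R\Gamma_lU|=o_p(1)\cdot O(\sqrt K\varrho\|R\|)=o_p(1).$$
This proves (8).

*Step 3: an estimated working slope.* Write $\hat r-r=-O\hat t$, where $O$ has rows $e_ib(z_i)$. A column $o$ of $O$ has independent entries with bounded $p$th moments, and $|Eo|\lesssim|m|\lesssim1$. Computing second moments gives
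$$|V'o|+|\operatorname{diag}(o)V|=O_p(\sqrt K),\qquad \varrho|e'Ro|+\varrho|\operatorname{diag}(e)Ro|+|Ho|=O_p(1).$$
Also $|\hat r_i-r_i|\lesssim|\hat t||e_i|$. Replacing $r$ by $\hat r$ therefore has the following effects.

- $\hat g$ and $\operatorname{diag}(e)\hat B$ change by $O_p(\kappa)$, while $V'\hat r$ and $\operatorname{diag}(\hat r^l)V$ change by $O_p(\kappa\sqrt K)$.
- Since $\|\operatorname{diag}(e)B\|=O_p(1)$ by Step 1 and $|\operatorname{diag}(r^l)V|=O_p(\sqrt K)$, both $\hat B'\hat\Sigma\hat B$ and $\hat C_l$ change by $O_p(\kappa\sqrt K)$.
- By first moments, $\varrho^2\hat J$ changes by $O_p(\kappa\varrho^2|R|^2)=O_p(\kappa)$.
- $E_n[\hat r_i\hat r_i']$ and $\tau H\hat r\Theta^{-1/2}$ change by $O_p(\kappa)$, and hence so does $\Theta^{-1/2}\hat\Xi\Theta^{-1/2}$.
- $\varrho\hat\psi$ changes by $O_p(\kappa)\,\varrho\sum_{i\ne j}|U_i||R_{ij}||U_j|e_i^2e_j^2=O_p(\kappa K)$.

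Because $\kappa K\le\omega\to0$, (7), (8) and the other conclusions of Step 1 remain true, and $V'\hat r=V'r+o_p(1)$. With Lemma A.1(b), this proves every claim except the one about $\hat a$.

*Step 4: the regression coefficient.* Let
$$\theta=\Omega^{-1}g,\qquad \hat\theta=\hat\Omega^{-1}\Big(\hat g+\binom{0}{\Theta^{-1/2}\hat\psi}\Big).$$
The vector $\theta$ has bounded mean and $\operatorname{Var}(\theta)\lesssim I$. Hence $|\theta|=O_p(\sqrt K)$, and its last $d$ coordinates satisfy $|\theta_2|=O_p(1)$. The first block row of $\Omega\theta=g$ then gives $\theta_1=(U'\Sigma U)^{-1}U'\eta+O_p(1)$.

By (7) and (8),
$$\hat\Omega(\hat\theta-\theta)=\hat g-g+\binom{0}{\Theta^{-1/2}\hat\psi}-(\hat\Omega-\Omega)\theta=\binom{0}{\Theta^{-1/2}\hat\psi-\Delta'\theta_1}+o_p(1)=o_p(1).$$
Thus $|\hat\theta-\theta|=o_p(1)$. Finally, $\hat a^l=V'\hat r^l-\hat C_l\hat\theta$, so (7) gives
$$\hat a^l-a^l=V'(\hat r^l-r^l)-\hat C_l(\hat\theta-\theta)-(\hat C_l-C_l)\theta=o_p(1).\qquad∎$$

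Define
$$A(a)=\binom{\Lambda aS}{\Theta^{1/2}S},\qquad N=A(a)'g,\qquad D=A(a)'\Omega A(a).$$
Since $|Ea-V'\mu|\lesssim|m|$ and $|\Lambda|\le1$, we have $E|A(a)|^2\lesssim1$.

The first stage satisfies $\hat\Pi S=\hat BA(\hat a)$. Hence $\mathrm{CJK}(\beta_0)=\hat N'\hat D^{-1}\hat N$ with
$$\hat N=A(\hat a)'\hat g,\qquad \hat D=A(\hat a)'\hat\Omega A(\hat a)-S\hat\Xi S.$$
Now $\hat N-N=S(\hat a-a)'\Lambda U'e+A(a)'(\hat g-g)$, and $|\Lambda U'e|=O_p(1)$. Lemma A.2 therefore yields
$$(\hat N,\hat D)=(N,D)+o_p(1). \tag{9}$$

### A.3 Gaussian Approximation

Let $(\tilde a,\tilde g)$ be jointly Gaussian with the mean and covariance of $(a,g)$, and define $\tilde N,\tilde D$ from it as above. By the definitions of $a$ and $\Omega$,
$$\operatorname{Cov}(a^l,g)=C_l\Omega^{-1}\operatorname{diag}(0,\Theta^{-1/2}\Xi\Theta^{-1/2}). \tag{10}$$
In particular, $a$ is uncorrelated with the first $k$ coordinates of $g$.

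**Lemma A.3.** *The sequence $(\tilde N,\tilde D)$ is tight. Along any subsequence on which it converges in law, $(N,D)$ has the same limit.*

*Proof.* Let $Z$ stack $\operatorname{vec}(a-Ea)$ and $g-\bar g$. Its dimension is $O(K)$, and $\operatorname{Var}(Z)\lesssim I$. Separating linear from bilinear terms gives
$$Z=Y+M_0u,\qquad Y=\sum_iM_{(i)}W_i,\qquad u=G'\eta\in\mathbb R^d.$$
By Lemma A.1(d), $\|M_0\|\lesssim1$ and $|M_{(i)}|^2\lesssim\nu_i$, and $M=[M_{(1)},\dots,M_{(n)}]$ has $\|M\|\lesssim1$. The vectors $Y$ and $u$ are uncorrelated. So the Gaussian version of $Z$ is $\tilde Y+M_0\tilde u$, with $\tilde Y$ and $\tilde u$ independent Gaussian vectors.

A fixed linear combination of the entries of $(N,D)$ has the form $f(Z)=Z'FZ+b'Z+\text{constant}$, with $F$ symmetric. Here $|F|+|b|\lesssim1$, because $|\Lambda|$, $|A(Ea)|$ and $|\bar g|$ are bounded. By (10), $Ef(Z)$ is bounded. The Gaussian version of $f(Z)$ thus has bounded mean and variance, which gives tightness.

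Write
$$f(Z)=X_1+2u'X_2+u'M_0'FM_0u+b'M_0u+c_n,$$
$$X_1=Y'FY-E[Y'FY]+b'Y,\qquad X_2=M_0'FY.$$
This is a polynomial with bounded coefficients in $(X_1,X_2,u)\in\mathbb R^{1+2d}$. By the Cramér–Wold device, it suffices to show that this vector has the same subsequential limits as its counterpart built from $(\tilde Y,\tilde u)$.

First apply Lemma D.2 to linear combinations of $(X_1,X_2,u)$. The matrix $M'FM$ has bounded Frobenius norm. Its $i$th block row has squared norm $\lesssim\nu_i$, and its $i$th diagonal block has norm $\lesssim\nu_i$. The linear coefficients and the matrices defining $u$ obey the same total and row bounds, and the latter have zero diagonal blocks. By Lemma A.1(c), we may therefore take the $W_i$ to be Gaussian.

Now $Y$ has the law of $\tilde Y$. Express everything in terms of a standard normal vector $\xi$. Then $Y$ is a function of $Q\xi$ for an orthogonal projection $Q$ of rank $O(K)$. Also $u_l=\xi'F_{(l)}\xi$, where $F_{(l)}$ is symmetric with zero trace, $|F_{(l)}|\lesssim\varrho|R|\lesssim1$ and $\|F_{(l)}\|\lesssim\varrho\|R\|$.

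Let $u_l^\perp$ be the centered quadratic form with matrix $(I-Q)F_{(l)}(I-Q)$. Then $u^\perp$ is independent of $Y$, and
$$E(u_l-u_l^\perp)^2\lesssim|QF_{(l)}|^2\lesssim K\varrho^2\|R\|^2\to0.$$
A linear combination of the $u_l^\perp$ has the form $\sum_j\alpha_j(\xi_j^2-1)$ after a rotation, with $\sum_j\alpha_j^2\lesssim1$ and $\max_j|\alpha_j|\to0$. Its characteristic function is therefore $\exp(-t^2\sum_j\alpha_j^2)+o(1)$. Hence $u^\perp$ has the same limits as $\tilde u$, which completes the proof. ∎

### A.4 Proof of Theorem 3

*Part 1.* By Lemma A.1(d), $\tilde D\gtrsim X'X+S\Theta S$ with $X=\Lambda\tilde aS$. I check the conditions of Lemma D.3. By Assumption 2(ii),
$$S\Theta S+\sum_{j=d}^k\lambda_j^2\,S^2\gtrsim S^2.$$
Since $|Ea-V'\mu|\lesssim1$ and $L'L+R_0'R_0=H'H$,
$$(EX)'(EX)+S\Theta S+S^2\gtrsim S(\mu'H'H\mu+I)S=I.$$
Hence $\|\tilde D^{-1}\|=O_p(1)$.

By (10), $E[\tilde g\mid\tilde a]=\bar g+(0',h')'$ for a centered Gaussian vector $h\in\mathbb R^d$. Let $g_2$ denote the last $d$ coordinates of $g$. Again by (10),
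$$\|\operatorname{Cov}(a^l,S\Theta^{1/2}g_2)\|\lesssim\|\Theta^{-1/2}\Xi^{1/2}\|\,\|\Xi^{1/2}S\|\lesssim\sqrt\tau.$$
Since $\operatorname{Var}(\operatorname{vec}a)\gtrsim I$, it follows that $E|S\Theta^{1/2}h|^2\lesssim\tau$.

Put $\tilde M=A(\tilde a)'\bar g$. Given $\tilde a$, the vector $\tilde N$ is normal, with mean and variance
$$\tilde M+S\Theta^{1/2}h=\tilde M+o_p(1),\qquad \tilde D-S\Xi S-\operatorname{Var}(S\Theta^{1/2}h)=\tilde D+o(1).$$

Every subsequence has a further one on which $(\tilde N,\tilde M,\tilde D)$ converges in law, say to $(N_\infty,M_\infty,D_\infty)$. The matrix $D_\infty$ is almost surely positive definite. Passing to the limit in the conditional characteristic function shows that, given $(M_\infty,D_\infty)$, the vector $N_\infty$ is normal with that mean and variance.

By (9) and Lemma A.3, $\mathrm{CJK}(\beta_0)\rightsquigarrow N_\infty'D_\infty^{-1}N_\infty$. This limit has the continuous distribution function $E[F_d(t;M_\infty'D_\infty^{-1}M_\infty)]$. That function is also the limit of $E[F_d(t;\tilde P)]$, since $\tilde P=\tilde M'\tilde D^{-1}\tilde M$. Pólya's theorem makes both convergences uniform in $t$. The argument also shows that $\hat N$ and $\hat D^{-1}$ are $O_p(1)$.

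*Part 2.* Here $\gamma_i=0$, so $C_l=0$, $J=0$ and $a=V'r$. Lemma A.2 and Step 3 of its proof give $S\hat JS=o_p(1)$ and $\hat a-V'\hat r=o_p(1)$. It suffices to show that the matrix
$$\hat\Pi-H\hat r=U\Lambda(\hat a-V'\hat r)+\operatorname{diag}(L_{ii})\hat r$$
is $o_p(1)$ after multiplication on the left by $e'$ or by $\operatorname{diag}(e)$.

For the first term, this holds because $|\Lambda U'e|+|\operatorname{diag}(e)U\Lambda|=O_p(1)$. In the second term, replacing $\hat r$ by $r$ costs $O_p(\kappa\sum_i\nu_i)=o_p(1)$. Then $\sum_iL_{ii}e_ir_i=o_p(1)$ by (6), and
$$|\operatorname{diag}(e_iL_{ii})r|\le\Big(\sum_i\nu_i^q|e_ir_i|^q\Big)^{1/q}=o_p(1).$$

*Part 3.* We have $|\Lambda(\tilde a-V'\mu)|=O_p(1)$ and $|\mu-\Pi|\lesssim|m|$. Therefore
$$\bar BA(\tilde a)=(U\Lambda\tilde a+R\mu)S=H\Pi S+o_p(1).$$
By (4), $\Omega-\bar B'\Sigma\bar B$ contributes only $S(E[\zeta'R'\Sigma R\zeta]+J+\Xi)S=o(1)$ to $\tilde D$. Hence
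$$\tilde M=S\Pi'H'm+o_p(1),\qquad \tilde D=S\Pi'H'\Sigma H\Pi S+o_p(1).$$
Since $S\mu'H'H\mu S=I-S^2\to I$, the matrix $S\Pi'H'\Sigma H\Pi S$ has a bounded inverse for large $n$. The claim follows. ∎

## Appendix B. Proof of Theorem 2

Put $X=HrS$, $N=X'e$ and $D=X'\operatorname{diag}(Ee_i^2)X$. We have $\sum_i\|X_i\|_p^2\lesssim1$ and $\max_i\|X_i\|_p^2\lesssim\ell_n^*$. Lemma D.1 gives
$$\|X'\hat\Sigma X-D\|_{p/2}\lesssim(\ell_n^*)^{1-2/p}\to0.$$
By (3) and the Cauchy–Schwarz inequality, the scaled numerator and denominator of JK are thus $(N,D)+o_p(1)$.

The entries of $N$ and $D$ are quadratic polynomials in $W$ with bounded means. Up to constants, their coefficients are bounded as follows, where $\bar H=H'\operatorname{diag}(Ee_i^2)H$.

| | Coefficient on $(W_i,W_j)$ | Coefficient on $W_i$ |
|---|---|---|
| $N$ | $\Vert S\Vert(\lvert H_{ij}\rvert+\lvert H_{ji}\rvert)$ | $\lvert S(H\mu)_i\rvert+\Vert S\Vert\,\lvert(H'm)_i\rvert$ |
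| $D$ | $\Vert S\Vert^2\lvert\bar H_{ij}\rvert$ | $\Vert S\Vert\,\lvert H^i\rvert$ |

Since $|\bar H_i|\lesssim|H^i|$ and $\bar H_{ii}\lesssim|H^i|^2$, the conditions of Lemma D.2 hold. So $(N,D)$ has the same subsequential limits as its Gaussian version $(\tilde N,\tilde D)$.

Apply Lemma D.3 to the full singular value decomposition of $H$, with $Y=0$. It gives $\|\tilde D^{-1}\|=O_p(1)$. Hence JK and $\mathrm{JK}_G$ have the same subsequential limits.

Because $\rho^\circ=\rho$, the vector $\tilde e$ is independent of $\tilde r$. Given $\tilde r$, the vector $\tilde D^{-1/2}\tilde N$ is therefore normal with variance $\gtrsim I$, and it is standard normal under $H_0$. Its density is uniformly bounded, so every limit law of $\mathrm{JK}_G$ is continuous. Pólya's theorem completes the proof. ∎

**Verification of Remark 3.** Maintain Assumption 1. Let $s_l^{-2}=\max_iE[(Hr^l)_i^2]$ and $\mathcal S=n^{-1/2}\operatorname{diag}(s_l)$. The first balanced-design condition of Navjeevan (2023) is $\mathcal SE[r'H'Hr]\mathcal S\gtrsim I$. Since $E[r'H'Hr]$ is comparable to $S^{-2}$, it gives $S^2\lesssim\mathcal S^2$. Thus
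$$|S(H\mu)_i|^2+\|S\|^2|H_i|^2\lesssim E|S(Hr)_i|^2\lesssim1/n.$$
His second condition, in the form $s_l^2|H^i|^2\lesssim1$ used in his proofs, gives $\|S\|^2|H^i|^2\lesssim1/n$. At $\mu=0$ we have $S=I$, which proves the claim made after Assumption 2.

His local identification conditions give $E|\mathcal Sr'H'm|^2\lesssim1$ and $s_l^2(H'm)_i^2\lesssim1$. These imply the conditions involving $H'm$. His estimation-error assumption is (3) with $\mathcal S$ in place of $S$, so it implies (3).

Finally, his eigenvalue condition is $\sum_{j\ge2}\lambda_j^4\gtrsim\sum_j\lambda_j^4$. It yields $1-\lambda_1^2\gtrsim\lambda_1^2$, and hence Assumption 2(ii) for $d=2$.

## Appendix C. Proof of Proposition 1

Here $S=1$. Writing $i'$ for the partner of $i$,
$$|\operatorname{diag}(e)H(\hat r-r)|^2=\frac1n\sum_i\varepsilon_{i'}^2\varepsilon_i^2(\hat\rho_i-\rho_i)^2. \tag{11}$$

Draw the signs independently and uniformly across pairs. Call a pair *good* if $|\varepsilon_i|$ and $|x_i|$ lie in $[1,2]$ for both members. The fraction of good pairs converges in probability to a positive constant.

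Given the data, the signs are independent, and the odds for a pair are $\exp\{2(x_i\varepsilon_i+x_{i'}\varepsilon_{i'})\}$. On a good pair each sign thus has conditional probability at least $(1+\exp16)^{-1}$. At least one of the two signs is at distance one or more from the estimate for the first member. So (11) exceeds a positive constant with probability tending to one. For each $n$, some fixed sign pattern attains at least this average probability. This proves part 1.

For part 2, the numerator contribution of a pair is $2\rho_i\varepsilon_i\varepsilon_{i'}+\varepsilon_iu_{i'}+\varepsilon_{i'}u_i$, which has variance 6. Its denominator contribution $\varepsilon_i^2x_{i'}^2+\varepsilon_{i'}^2x_i^2$ has mean 4. The central limit theorem and the law of large numbers give the limit $\frac32\chi_1^2$. Theorem 1 applies with $p=4$ and $\ell_n=2/n$. ∎

## Appendix D. Technical Lemmas

I use two published inequalities.

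- *Marcinkiewicz–Zygmund.* For independent centered real $X_i$ and $p\ge2$, $\|\sum_iX_i\|_p^2\le C_p\sum_i\|X_i\|_p^2$.
- *Carbery and Wright (2001, Theorem 8).* If $f$ is a polynomial of degree at most $s$ in a Gaussian vector and $E|f|>0$, then $\Pr(|f|\le tE|f|)\le Cs\,t^{1/s}$ for all $t>0$, with $C$ absolute.

The first lemma is a standard type of decoupling bound; see de la Peña and Giné (1999).

**Lemma D.1 (Leave-One-Out Sums).** *Let $1\le q\le2$, let the $W_i$ be independent, and let $Y_i$ be a centered real function of $W_i$. Let $Z_i$ take values in a Euclidean space and be a sum of integrable functions, each depending on at most two of the $W_j$, $j\ne i$. Then*
$$\Big\|\sum_iY_iZ_i\Big\|_q\le29\Big(\sum_i\|Y_i\|_q^q\|Z_i\|_q^q\Big)^{1/q}.$$

*Proof.* For independent centered vectors $X_i$, symmetrization and Jensen's inequality give
$$E\Big|\sum_iX_i\Big|^q\le2^qE\Big(\sum_i|X_i|^2\Big)^{q/2}\le2^q\sum_iE|X_i|^q.$$
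For $I\subset\{1,\dots,n\}$, let $T_I=\sum_{i\in I}Y_iE[Z_i\mid W_j,j\notin I]$. Apply the display conditionally on $(W_j)_{j\notin I}$. This gives $\|T_I\|_q\le2\Phi$, where $\Phi=(\sum_i\|Y_i\|_q^q\|Z_i\|_q^q)^{1/q}$.

Let $Z_i=Z_{i,0}+Z_{i,1}+Z_{i,2}$ be the Hoeffding decomposition by order. Put each index in $I$ independently with probability $t$. The average of $T_I$ over $I$ is then $t\pi(t)$, where
$$\pi(t)=\sum_iY_i\{Z_{i,0}+(1-t)Z_{i,1}+(1-t)^2Z_{i,2}\}.$$
Hence $\|\pi(t)\|_q\le2\Phi/t$. Since $\pi$ is quadratic, $\sum_iY_iZ_i=\pi(0)=3\pi(1/3)-3\pi(2/3)+\pi(1)$, and the bound follows. ∎

**Lemma D.2 (Interpolation).** *Let the $W_i$ be independent centered vectors of fixed dimension with $E|W_i|^p\le c$ for some $p\in(2,4]$. Let $\tilde W_i$ be independent centered Gaussian vectors with the same covariances. For blocks $F_{ij}=F_{ji}'$, put*
$$f(W)=\sum_{i,j}\big(W_i'F_{ij}W_j-E[W_i'F_{ij}W_j]\big)+\sum_ib_i'W_i,\qquad \alpha_i=|b_i|^2+\sum_j|F_{ij}|^2.$$
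*Suppose that $\sum_i\alpha_i\lesssim1$, $\max_i\alpha_i\to0$ and $\sum_i|F_{ii}|^{p/2}\to0$. Then $E\exp(\mathrm if(W))-E\exp(\mathrm if(\tilde W))\to0$.*

*Proof.* By Lemma D.1, the terms with $i=j$ are $o_p(1)$ for both $W$ and $\tilde W$, so we may drop them. Replace $W_i$ by $\tilde W_i$ one index at a time. At step $i$ the polynomial is $f_{-i}+W_i'h_i$, where $(f_{-i},h_i)$ is independent of $W_i$ and $\tilde W_i$. By the Marcinkiewicz–Zygmund inequality, $\|h_i\|_p^2\lesssim\alpha_i$.

Let $s=\min(p,3)$ and use $|\exp(\mathrm ix)-1-\mathrm ix+x^2/2|\le|x|^s$. The first two conditional moments match, so step $i$ changes the expectation by $O(\alpha_i^{s/2})$. These errors sum to $O(\max_i\alpha_i^{s/2-1})\to0$. ∎

**Lemma D.3 (Denominator Anticoncentration).** *Let $Z$ be a centered Gaussian $k\times d$ matrix such that the eigenvalues of $\operatorname{Var}(\operatorname{vec}Z)$ lie in $[c^{-1},c]$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with $\lambda_1\ge\dots\ge\lambda_k\ge0$ and $|\Lambda|\le1$, and put $\bar\lambda=\sum_{j=d}^k\lambda_j^2$. Let $X=\bar X+\Lambda ZS$. Suppose that $\bar X$, $S$ and $Y$ are nonrandom and bounded, that $S$ and $Y$ are positive semidefinite $d\times d$ matrices, and that*
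$$Y+\bar\lambda S^2\gtrsim S^2,\qquad \bar X'\bar X+Y+S^2\gtrsim I.$$
*Then $\|(X'X+Y)^{-1}\|=O_p(1)$, whatever the growth of $k$.*

*Proof.* After a rotation, $S=\operatorname{diag}(s_1,\dots,s_d)$. Write $Z=Z_*+c^{-1/2}\xi$, where $Z_*$ is centered Gaussian and $\xi$ is an independent matrix of independent standard normals. Put $X_*=\bar X+\Lambda Z_*S$.

The determinant of $X'X+Y$ is the squared norm of the exterior product of the columns of $\binom{X}{Y^{1/2}}$. Expand this product according to the set $I$ of columns in which the noise $c^{-1/2}s_l\Lambda\xi^l$ is chosen. Given $Z_*$, the resulting terms are orthogonal, by the symmetries $\xi^l\mapsto-\xi^l$.

The expected squared distance of $\Lambda\xi^l$ from any fixed subspace of dimension at most $d-1$ is at least $\bar\lambda$. Applying this to the columns in $I$ one at a time gives
$$E[\det(X'X+Y)\mid Z_*]\ge\sum_I\prod_{l\in I}\frac{\bar\lambda s_l^2}{c}\,\det\big[(X_*'X_*+Y)_{I^c,I^c}\big]=\det\Big(X_*'X_*+Y+\frac{\bar\lambda}{c}S^2\Big).$$

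With probability at least $1/2$ we have $|\Lambda Z_*|\lesssim1$, and then $\bar X'\bar X\lesssim X_*'X_*+S^2$. On that event, the two hypotheses make the last matrix in the display $\gtrsim I$. Hence $E\det(X'X+Y)\gtrsim1$.

The determinant is a polynomial of degree at most $2d$ in $Z$. The Carbery–Wright inequality gives $\Pr(\det(X'X+Y)\le t)\lesssim t^{1/(2d)}$. Since the trace of $X'X+Y$ is $O_p(1)$ and its smallest eigenvalue is at least $\det/\operatorname{tr}^{d-1}$, the result follows. ∎
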